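\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\FF}{\mathcal F}
\newcommand{\HH}{\mathcal H}
\newcommand{\LL}{\mathcal L}
\newcommand{\NN}{\mathcal N}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf 1}
\newcommand{\KL}{D_{\mathrm{KL}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Mixture Models with Entropy Sums\\ Below the One-Component Fit: Sharp Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent At a stationary point, the evidence lower bound (ELBO) of an exponential family mixture is a sum of entropies. It follows that the log-likelihood at a stationary point with $C$ components is at most $\log C$ nats per data point below that of the best single component. We determine how far this bound can be improved. For Gaussian mixtures with individual covariances in a fixed dimension $D\ge2$, the largest possible shortfall is $\big(\frac{D-1}{D+1}+o(1)\big)\log C$. With a shared covariance it is $D\,g(\frac{\log C}{D})$ for an explicit function $g(R)\le\frac12\min\{R,1\}$, up to an error logarithmic in $\min\{D,\log C\}$. For Poisson mixtures it can exceed $\log C-2$. The bounds hold for every finite data set and every stationary point, and the matching examples are local maxima that trap EM. The constant $\frac{D-1}{D+1}$ comes from an extremal problem on points and hyperplanes, and the data sets that attain it are built from algebraic integers.
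\end{abstract}

\section{Introduction}\label{SecIntro}
We study mixtures $p_\Theta(x)=\sum_{c=1}^C\pi_c\,p_c(x)$ with weights $\pi_c>0$ and Gaussian or Poisson components in $D$ dimensions. The data $x^{(1)},\dots,x^{(N)}$ are arbitrary, and $\LL(\Theta)=\frac1N\sum_n\log p_\Theta(x^{(n)})$ is the log-likelihood. Building on \citet{LW}, \citet{W} showed that the ELBO with variational distributions $q^{(n)}$ has, at each stationary point, the value
\begin{equation}\label{EqnSum}
\FF=\frac1N\sum_n\HH[q^{(n)}]-\HH[\pi]-\sum_c\pi_c\,\HH[p_c].
\end{equation}
Here we have used that the average of the $q^{(n)}$ equals $\pi$ at such a point. For Poisson components, $\HH[p_c]$ stands for the pseudo entropy, and a constant depending only on the data is omitted. We leave the $q^{(n)}$ unrestricted. The stationary points are then those of $\LL$, the $q^{(n)}$ are the posteriors, and $\FF=\LL$.

For probabilistic PCA, the entropy sum can be evaluated without the data \citep{W,Damm}. For mixtures, the first term of Eqn.~\ref{EqnSum} still depends on the data, and the identity does not say how low it can pull the sum. The natural reference value is another entropy sum, that of the model with $C=1$.

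\begin{definition}[Deficit]
Let $p_0$ be the maximum likelihood fit by one component, and let $\LL_0$ be its log-likelihood. The \emph{deficit} of $\Theta$ is $\Delta=\LL_0-\LL(\Theta)$.
\end{definition}

\noindent Let $(x,c)$ denote a uniformly drawn data point together with a component drawn from its posterior. Applying Eqn.~\ref{EqnSum} to both models gives, at every stationary point,
\begin{equation}\label{EqnIG}
\Delta=I-G,\qquad I=\HH[\pi]-\frac1N\sum_n\HH[q^{(n)}],\qquad G=\HH[p_0]-\sum_c\pi_c\,\HH[p_c].
\end{equation}
The term $I\le\log C$ is the mutual information of $x$ and $c$. The term $G$ depends only on $\Theta$, since $p_0$ matches the moments of $p_\Theta$, and $G\ge0$ by concavity of the (pseudo) entropy in these moments. The entropy sum thus yields
\begin{equation}\label{EqnFloor}
\Delta\le\log C .
\end{equation}
Our results give the supremum of $\Delta$ over all data sets and all stationary points:
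\begin{center}
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{lll}
\hline
Components & Largest deficit & \\ \hline
Gaussian, shared covariance & $D\,g\big(\frac{\log C}{D}\big)-O\big(\log(2+\min\{D,\log C\})\big)$ & Sec.~\ref{SecShared}\\
Gaussian, individual covariances & $\big(\frac{D-1}{D+1}+o(1)\big)\log C$ for fixed $D\ge2$ & Sec.~\ref{SecIndiv}\\
Poisson, $D=C$ & between $\log C-2$ and $\log C$ & Sec.~\ref{SecPoisson}\\ \hline
\end{tabular}
\end{center}
The function $g$ is given in Eqn.~\ref{EqnG}. It grows like $R/2$ near zero and tends to $\frac12$.

Bad local maxima of mixtures are usually compared with the global optimum. \citet{Jin} showed that this gap can be arbitrarily large, \citet{Chen} described the local optima for data from separated Gaussians, and \citet{Am} showed that the number of stationary points is unbounded. For the comparison with one component, we know of no earlier bound beyond Eqn.~\ref{EqnFloor} and of no earlier example with unbounded deficit.

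All our examples are local maxima of the following robust kind.

\begin{definition}[Trap]
A \emph{trap} is a non-empty compact set $K$ of parameters that one EM step maps into the interior of $K$. A maximizer of $\LL$ over a trap is a \emph{trapping maximum}.
\end{definition}

\noindent In our models the M-step has a unique solution, so an EM step either fixes $\Theta$ or strictly increases $\LL$ \citep{DLR}. A trapping maximum is therefore a fixed point in the interior of $K$, and hence a local maximum of $\LL$. EM never leaves $K$. For Gaussian models, $K$ remains a trap under small perturbations of the data, by continuity.

Below, $A\lesssim B$ means $A=O(B)$, the $e_i$ are the standard basis vectors, and $\one=\sum_ie_i$.

\section{Gaussian Mixtures with Shared Covariance}\label{SecShared}
We begin with the Gaussian observables of \citet[Sec.~3]{W} under a categorical prior, and we also allow a full covariance matrix.

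\begin{definition}[Shared covariance]\label{DefShared}
The components are $p_c=\NN(\mu_c,\Sigma)$. The learned matrix $\Sigma\succ0$ ranges over the scalar, the diagonal, or all symmetric matrices.
\end{definition}

\noindent The M-step sets $\pi_c=\PP(c)$ and $\mu_c=\EE[x\,|\,c]$. With $S=\EE(x-\mu_c)(x-\mu_c)^{\mathrm T}$, it sets $\Sigma$ to $\frac{\tr S}{D}\Id$, to the diagonal of $S$, or to $S$. In each case $\tr(\Sigma^{-1}S)=D$, which gives Eqn.~\ref{EqnSum}. We first bound the data-dependent term by the parameters.

\begin{proposition}[A data-free bound]\label{PropKL}
At every stationary point,
\[
I\le-\sum_c\pi_c\log\sum_d\pi_d\,e^{-\KL[p_c,p_d]} .
\]
\end{proposition}
\begin{proof}
Given $c$, the index of the data point has the law $P_c(n)=p_c(x^{(n)})/(Np_\Theta(x^{(n)}))$. Hence $\log(P_c/P_d)=\log(p_c/p_d)$ on the data. This function is affine in $x$, and $x$ has mean $\mu_c$ under both $P_c$ and $p_c$. Therefore $\KL[P_c,P_d]=\KL[p_c,p_d]$. Now
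\[
I=-\sum_c\pi_c\,\EE_{P_c}\log\sum_d\pi_d\,e^{-\log(P_c/P_d)},
\]
and the claim follows from Jensen's inequality for the convex log-sum-exp function.
\end{proof}

\noindent The last step is the pairwise bound of \citet{KT}. What stationarity adds is that the fitted clusters of any data set have exactly the pairwise divergences of the model's components.

For $s\ge0$, let $\rho\in[0,1)$ solve $s=\rho/(1-\rho^2)$, and define $\psi$ and $g$ by
\begin{equation}\label{EqnG}
\psi(s)=(1-\rho)s-\tfrac12\log(1-\rho^2),\qquad g(\psi(s))=\psi(s)-\tfrac12\log(1+s).
\end{equation}
Then $\psi'(s)=1-\rho$, and $\psi$ is an increasing bijection of $[0,\infty)$. At $R=\psi(s)$ we have
\[
g(R)=\frac{\rho}{1+\rho}-\frac12\log(1+\rho-\rho^2),\qquad g'(R)=1-\frac{1+\rho}{2(1+\rho-\rho^2)} .
\]
The derivative decreases from $\frac12$ to $0$. So $g$ is increasing and concave, with $g(0)=0$ and $g(\infty)=\frac12$.

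\begin{proposition}[Bound for shared covariance]\label{PropSharedUp}
For the models of Definition~\ref{DefShared}, every stationary point satisfies
\[
\Delta\ \le\ D\,g\Big(\frac{\log C}{D}\Big)\ \le\ \frac12\min\{D,\log C\}.
\]
\end{proposition}
\begin{proof}
Let $B$ be the covariance of $\mu_c$. An affine change of coordinates that preserves the model lets us assume $\Sigma=\Id$ and $\EE\mu_c=0$, and also that $B$ is diagonal in the case of full matrices. Put $s_i=B_{ii}$, or $s_i=\tr B/D$ for all $i$ in the scalar case. The data covariance is $S+B$, so $p_0$ has covariance $\diag(1+s_i)$ and $G=\frac12\sum_i\log(1+s_i)$.

The kernel $k(x,x')=e^{-|x-x'|^2/2}$ is positive definite, so $\langle\nu,\nu'\rangle=\iint k\,d\nu\,d\nu'$ obeys the Cauchy--Schwarz inequality. Let $\rho_i$ correspond to $s_i$, and let $\nu=\NN\big(0,\diag(\frac{\rho_i}{1-\rho_i})\big)$. Gaussian integration gives
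\begin{equation}\label{EqnNu}
\int k(x,\cdot)\,d\nu=\prod_i\sqrt{1-\rho_i}\;e^{-(1-\rho_i)x_i^2/2},\qquad
\langle\nu,\nu\rangle=\prod_i\sqrt{\frac{1-\rho_i}{1+\rho_i}} .
\end{equation}
Put $w_c=\sum_d\pi_dk(\mu_c,\mu_d)$, and let $\nu'$ place mass $\pi_c/\sqrt{w_c}$ at each $\mu_c$. From $(w_cw_d)^{-1/2}\le\frac12(w_c^{-1}+w_d^{-1})$ we get $\langle\nu',\nu'\rangle\le1$. By Cauchy--Schwarz and Jensen,
\[
\log\langle\nu,\nu\rangle\ \ge\ 2\log\langle\nu,\nu'\rangle\ \ge\ -\sum_c\pi_c\log w_c+\sum_i\big(\log(1-\rho_i)-(1-\rho_i)s_i\big).
\]
(In the scalar case the $\rho_i$ are equal, so only $\tr B$ enters.) Together with Prop.~\ref{PropKL}, this gives $I\le\sum_iR_i$ for $R_i=\psi(s_i)$. Since $R-g(R)$ is convex and increasing,
\[
G=\sum_i\big(R_i-g(R_i)\big)\ \ge\ I-D\,g(I/D).
\]
Thus $\Delta\le D\,g(I/D)$, and $I\le\log C$ completes the proof.
\end{proof}

\noindent The use of a kernel norm was suggested by the formula of \citet{Feydy} for the entropic transport cost from a measure to itself. The next proposition shows that little is lost along the way.

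\begin{proposition}[Sharpness for shared covariance]\label{PropSharedLow}
Let $C\ge2$, $D\ge1$ and $m=10+\min\{D,\log C\}$. For each model of Definition~\ref{DefShared}, some data set has a trapping maximum with
\[
\Delta\ \ge\ D\,g\Big(\frac{\log C}{D}\Big)-O(\log m),
\]
where the implied constant is absolute.
\end{proposition}
\begin{proof}
\emph{The centers.} We use a random code with expurgation. Let $\varepsilon=1/m$ and $A=K_0\log m$, with an absolute constant $K_0$ to be fixed below. Choose $s$ with $D\psi(s)=\log C+A$. Put $\theta=(1-\rho)s=\rho/(1+\rho)$. Since $\theta\le\min\{\frac12,\psi(s)\}$, we have $\theta D\le m+A$.

Take $\nu$ as above with all $\rho_i=\rho$, and let $\Omega=\{|x|^2\le sD\}$. Changing measure from $\nu$ to $\NN(0,s\,\Id)$ gives, for $\chi\sim\chi^2_D$,
\[
\nu(\Omega)=(1+\rho)^{-D/2}\,\EE\big[e^{\theta\chi/2};\ \chi\le D\big]\ \gtrsim\ \frac{(1+\rho)^{-D/2}e^{\theta D/2}}{1+\theta\sqrt D}.
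\]
For the inequality, integrate over the interval of length $\sqrt D/(2+2\theta\sqrt D)$ that ends at $D$. By Stirling's formula, the density of $\chi$ is $\gtrsim D^{-1/2}$ there. For independent $b,b'$ drawn from $\nu$ conditioned on $\Omega$, Eqn.~\ref{EqnNu} now yields
\[
\EE\,k(b,b')\le\frac{\langle\nu,\nu\rangle}{\nu(\Omega)^2}\lesssim(1+\theta^2D)\,e^{-D\psi(s)}\lesssim\frac{(m+A)e^{-A}}{C}.
\]
Draw $2C$ such points. In some outcome the sum of $k$ over distinct pairs is at most its mean. Keep the $C$ points that contribute least to this sum. We obtain $b_1,\dots,b_C\in\Omega$ with
\[
\sum_{d\ne c}k(b_c,b_d)\le\eta\quad\text{for all }c,\qquad\text{where }\eta\lesssim(m+A)e^{-A}.
\]
A large $K_0$ makes $\eta/\varepsilon^2$ as small as we wish, uniformly in $m$. Put $a_c=b_c/\sqrt{1-3\varepsilon}$.

\emph{The trap.} The data consist of $M$ copies of each $a_c$ and the $2D$ distant points $\pm\sqrt{N/2}\,e_i$, where $N=CM+2D$. Terms $o(1)$ refer to $M\to\infty$. Define $K$ by
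\[
\tfrac12\le C\pi_c\le2,\qquad|\mu_c-a_c|^2\le\varepsilon,\qquad(1-\varepsilon)\Id\preceq\Sigma\preceq(1+\varepsilon)\Id .
\]
Let $d\ne c$ and $t=|a_c-a_d|^2$. On $K$ we have $|a_c-\mu_d|^2\ge(1-\varepsilon)t-1$, so $p_\Theta(d\,|\,a_c)\lesssim e^{-(1-2\varepsilon)t/2}$. As $1+t\le\frac2\varepsilon e^{\varepsilon t/2}$, it follows that
\[
(1+|a_c-a_d|^2)\,p_\Theta(d\,|\,a_c)\lesssim k(b_c,b_d)/\varepsilon .
\]
Summed over either index, this is $O(\eta/\varepsilon)$. However the distant points are assigned, they contribute $o(1)$ to the new weights and means, and $\Id+o(1)$ to $S$. After an EM step, $|C\pi_c-1|$, $|\mu_c-a_c|$ and $\|\Sigma-\Id\|$ are therefore $O(\eta/\varepsilon)+o(1)$. We fix $K_0$ so that, for large $M$, they are below $\varepsilon$ and $p_\Theta(c\,|\,a_c)\ge\frac12$ on $K$. Then $K$ is a trap.

\emph{The deficit.} On $K$ we have $p_\Theta(a_c)\le2\pi_cp_c(a_c)\le\frac4C\det(2\pi\Sigma)^{-1/2}$. The distant points add $-\frac12\tr\Sigma^{-1}+o(1)$ to $\LL$. Since $\log\det\Sigma+\tr\Sigma^{-1}\ge D$,
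\[
\LL\le-\log C-\tfrac D2\log(2\pi e)+O(1).
\]
The data satisfy $\EE|x|^2\le D(1+s')$ with $s'=s/(1-3\varepsilon)$, so $\LL_0\ge-\frac D2\log(2\pi e(1+s'))$. Replacing $s'$ by $s$ costs $O(\varepsilon Ds/(1+s))$. This is $O(1)$, because $s/(1+s)\le2\theta$. Hence
\[
\Delta\ \ge\ \log C-\tfrac D2\log(1+s)-O(1)\ =\ D\,g(\psi(s))-A-O(1),
\]
and $g(\psi(s))\ge g(\frac{\log C}{D})$.
\end{proof}

\noindent The main term is of order $\min\{D,\log C\}$, so the two propositions agree to leading order whenever $C$ and $D$ both grow. In particular, neither factor $\frac12$ in the bounds $\Delta\le\frac D2$ and $\Delta\le\frac12\log C$ can be reduced.

\section{Gaussian Mixtures with Individual Covariances}\label{SecIndiv}
With a shared covariance, the deficit in a fixed dimension stays bounded as $C$ grows. We now show that this fails for the standard Gaussian mixture model, already in the plane.

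\begin{definition}[Individual covariances]\label{DefIndiv}
The components are $p_c=\NN(\mu_c,\Sigma_c)$ with arbitrary $\Sigma_c\succ0$. We write $|x|_c^2=x^{\mathrm T}\Sigma_c^{-1}x$.
\end{definition}

\noindent The M-step sets $\pi_c=\PP(c)$, $\mu_c=\EE[x\,|\,c]$ and $\Sigma_c=\mathrm{Cov}[x\,|\,c]$. In this section $D\ge2$ is fixed. Implied constants may depend on $D$ and on fixed exponents, but not on the data.

Eqn.~\ref{EqnIG} indicates what to look for. Components shaped like slabs of thickness $\delta$ have $G\approx\log(1/\delta)$. If each slab contains a point that all other slabs avoid, then data placed at these points give $I\approx\log C$. So we need to know how many such slabs there can be.

\begin{definition}[Separated flags]
A \emph{flag} $\omega=(z,y,\xi)\in\RR^{D-1}\times\RR\times\RR^{D-1}$ represents the point $(z,y)\in\RR^D$ and the hyperplane through it with slope $\xi$. The point of $\omega'$ lies at height
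\[
V(\omega,\omega')=y'-y-\xi\cdot(z'-z)
\]
above the hyperplane of $\omega$. A set of flags in $[-1,1]^{2D-1}$ is \emph{$\delta$-separated} if $|V(\omega,\omega')|\ge\delta$ for all distinct members $\omega,\omega'$.
\end{definition}

\begin{lemma}\label{LemFlags}
\emph{(a)} If $\gamma<\frac{D+1}2$ and $\delta$ is small, there is a $\delta$-separated set of at least $\delta^{-\gamma}$ flags. \emph{(b)} If $\gamma>\frac{D+1}2$ and $\delta\le1$, every $\delta$-separated set has $O(\delta^{-\gamma})$ members.
\end{lemma}

\noindent For $D=2$ this is the solution of the minimal distance problem: part (b) is due to \citet{CPZ} and part (a) to \citet{Po}. We use the lemma only as a tool. The appendix proves it for all $D$ by adapting their methods.

\begin{proposition}[Bound for individual covariances]\label{PropIndivUp}
For the model of Definition~\ref{DefIndiv}, uniformly over all data sets and all stationary points,
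\[
\Delta\le\Big(\frac{D-1}{D+1}+o(1)\Big)\log C\qquad(C\to\infty).
\]
\end{proposition}
\begin{proof}
Fix $\gamma>\frac{D+1}2$ and $\kappa>1-1/\gamma$. Put $\ell=\log C$ and $t=\sqrt\ell$. It suffices to show $\Delta\le\kappa\ell+O(t)$ for large $C$.

\emph{Typical pairs.} The deficit is affine invariant, so we may assume that the data have mean $0$ and covariance $\Id$. Let $\sigma_1\ge\dots\ge\sigma_D$ be the square roots of the eigenvalues of $\Sigma_c$. Then $\LL_0<0$ and $G=-\EE\sum_j\log\sigma_j$. By Eqn.~\ref{EqnIG} we may assume $G\le\ell$. The M-step equations give
\[
\EE|x-\mu_c|_c^2=\EE|x|^2=D,\qquad\EE\tr\Sigma_c\le D,
\]
and hence $\EE\log^+(1/\sigma_D)\le G+\EE\sum_j\log^+\sigma_j\le\ell+D$. By Markov's inequality, the event
\[
\mathcal A=\big\{\,|x-\mu_c|_c^2\le t,\ \ |x|^2\le t,\ \ \sigma_1^2\le t,\ \ \sigma_D\ge e^{-\ell^2}\big\}
\]
has probability $1-O(1/t)$.

Let $W=-\log p_\Theta(x)$. From $p_\Theta\ge\pi_cp_c$ we get $W-\ell\le\frac1{C\pi_c}+\tr\Sigma_c+|x-\mu_c|_c^2+D$. The right-hand side is non-negative and has mean $O(1)$. Thus
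\[
\Delta\le\EE W\le\kappa\ell+\ell\,\PP(W>\kappa\ell)+O(1),
\]
and it remains to show that $\PP(\mathcal A\cap\{W>\kappa\ell\})\le1/t$ for large $C$.

Suppose otherwise. On $\mathcal A$, each $\sigma_j$ lies in one of $O(\ell^2)$ dyadic intervals. So there are $b_1\ge\dots\ge b_D$ and an event $\mathcal B\subset\mathcal A\cap\{W>\kappa\ell\}$ of probability $C^{-o(1)}$ on which $b_j\le\sigma_j<2b_j$ for all $j$. Put $v=b_1\cdots b_D$.

\emph{Low likelihood gives many separated pairs.} Draw pairs $(x_i,c_i)$ independently from the law of $(x,c)$ given $\mathcal B$. Call $(i,j)$, with $i\ne j$, a \emph{collision} if $|x_j-x_i|_{c_i}\le2\sqrt t$. A collision implies $|x_j-\mu_{c_i}|_{c_i}\le3\sqrt t$, and hence $p_{c_i}(x_j)\gtrsim e^{-9t/2}/v$. Since $p_\Theta(x_j)\le C^{-\kappa}$, the components with such a large density at $x_j$ have total weight $O(ve^{9t/2}C^{-\kappa})$. Moreover, $c_i$ takes a value $d$ with probability at most $\pi_d/\PP(\mathcal B)$. So $(i,j)$ is a collision with probability at most $\theta=v\,C^{-\kappa+o(1)}$.

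Among $n_0=\lceil1/(2\theta)\rceil$ pairs, the expected number of collisions is at most $n_0/2$. Take an outcome with at most this many, and delete one pair from each collision. This leaves $n\ge1/(4\theta)$ pairs without collisions. Pairs with the same component always collide. Therefore
\begin{equation}\label{EqnCount}
nv\ge C^{\kappa-o(1)}\qquad\text{and}\qquad n\le C.
\end{equation}

\emph{There cannot be that many.} Put $\tilde x_i=x_i/\sqrt t$, $\alpha=b_{D-1}/\sqrt t$ and $\beta=b_D/\sqrt t$. Then $|\tilde x_i|\le1$, $\beta\le\alpha\le1$ and $\alpha\beta\ge v\,t^{-D/2}$. Let $u_i$ be a unit eigenvector for the smallest eigenvalue of $\Sigma_{c_i}$. For $j\ne i$,
\[
2\le4t<|x_j-x_i|_{c_i}^2\le\frac{|\tilde x_j-\tilde x_i|^2}{\alpha^2}+\frac{(u_i\cdot(\tilde x_j-\tilde x_i))^2}{\beta^2}.
\]
Cover the unit ball by $O(\alpha^{-D})$ cubes of diameter $\alpha$. Within a cube, $|u_i\cdot(\tilde x_j-\tilde x_i)|\ge\beta$. Split the points of a cube into $D$ classes according to the coordinate of $u_i$ of largest modulus. In one class, make this coordinate the last, center the cube and dilate it by $1/\alpha$. The points, with the hyperplanes normal to the $u_i$, become $(\beta/\alpha)$-separated flags. Lemma~\ref{LemFlags}(b) and $2\gamma\ge D$ give
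\[
n\lesssim\alpha^{-D}(\alpha/\beta)^\gamma\le(\alpha\beta)^{-\gamma}\le v^{-\gamma}C^{o(1)} .
\]
Hence $nv\le n^{1-1/\gamma}C^{o(1)}\le C^{1-1/\gamma+o(1)}$, which contradicts Eqn.~\ref{EqnCount}.
\end{proof}

\noindent The proof used only the M-step equations and the inequality $\Delta\le\log C-G$, which follows from $\LL\ge\FF$. The bound therefore also holds for the log-likelihood after any non-degenerate M-step, whatever variational distributions were used.

\begin{proposition}[Sharpness for individual covariances]\label{PropIndivLow}
For the model of Definition~\ref{DefIndiv}, there are data sets with trapping maxima such that
\[
\Delta\ge\Big(\frac{D-1}{D+1}-o(1)\Big)\log C\qquad(C\to\infty).
\]
\end{proposition}
\begin{proof}
\emph{The data.} Fix $1<\gamma<\frac{D+1}2$, let $C$ be large, and put $\delta=\frac12C^{-1/\gamma}$. Lemma~\ref{LemFlags}(a) provides $2\delta$-separated flags $\omega_c=(z_c,y_c,\xi_c)$ for $c=1,\dots,C$. Let $\tau=\delta/(2DC)$, and move each coordinate of $\xi_c$ by at most $C\tau$ into $\tau(C\mathbb Z+c)$. This changes $V$ by at most $\delta$. So now, for $c\ne d$ and all $i<D$,
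\[
|V(\omega_d,\omega_c)|\ge\delta,\qquad|\xi_{c,i}-\xi_{d,i}|\ge\tau .
\]
Put $\sigma=\delta/\log C$ and $r=C^{-2}$, so that $\tau^2/\sigma^2\ge4r$. The affine maps
\[
A_c(z,y)=\Big(z-z_c,\ \frac{y-y_c-\xi_c\cdot(z-z_c)}{\sigma}\Big)
\]
all have determinant $1/\sigma$. Cluster $c$ consists of $M$ copies of each of the two \emph{near} points $A_c^{-1}(\pm e_D)$, and one copy of each \emph{distant} point $A_c^{-1}(\pm\sqrt Me_i)$ with $i<D$. Its image under $A_c$ has mean $0$ and covariance $\frac{M}{M+D-1}\Id$. We take $M$ large after fixing $C$.

\emph{The trap.} Let $K$ consist of the parameters for which $|C\pi_c-1|\le r$, and the image of $p_c$ under $A_c$ has a mean of norm at most $r$ and an inverse covariance between $(1-r)\Id$ and $(1+r)\Id$. Let $x$ belong to cluster $c$, and let $d\ne c$.

If $x$ is distant, then $|A_cx|^2=M$, while for the corresponding $i$
\[
\lim_{M\to\infty}|A_dx|^2/M=1+(\xi_{c,i}-\xi_{d,i})^2/\sigma^2\ge1+4r .
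\]
Since $(1-r)(1+4r)>1+r$, the posterior $p_\Theta(d\,|\,x)$ is exponentially small in $M$, uniformly on $K$.

If $x$ is near, then $|A_cx|=1$ and $|A_dx|\ge\delta/\sigma-1=\log C-1$. On $K$ we have $p_\Theta(d\,|\,x)\lesssim e^{-|A_dx|^2/4}$, and so
\[
(1+|A_dx|^2)\,p_\Theta(d\,|\,x)\lesssim e^{-(\log C)^2/5}.
\]
Consider the moments of order $0$, $1$ and $2$ of $A_dx$, weighted by $p_\Theta(d\,|\,x)$ and normalized by the cluster size. By these estimates, they differ from the moments of cluster $d$ by $O(Ce^{-(\log C)^2/5})$, plus a term that vanishes as $M\to\infty$. The first error is $o(r)$. Hence $K$ is a trap for large $C$ and $M$.

\emph{The deficit.} On $K$, each data point gives posterior weight at least $1-1/C$ to its own cluster, so $\HH[q^{(n)}]=O(1)$. Also $\HH[\pi]\ge\log C-r$. Thus $I\ge\log C-O(1)$ at the trapping maximum. The data satisfy $\EE|x|^2=O(1)$, so $\HH[p_0]\le O(1)$, while $\HH[p_c]=\log\sigma+O(1)$. Eqn.~\ref{EqnIG} gives
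\[
\Delta\ge\log C-\log(1/\sigma)-O(1)=(1-1/\gamma)\log C-\log\log C-O(1).
\]
Finally, let $\gamma$ approach $\frac{D+1}2$.
\end{proof}

\section{Poisson Mixtures}\label{SecPoisson}
Finally, let $p_c$ be a product of Poisson distributions with mean vector $\lambda^{(c)}\in(0,\infty)^D$. The M-step sets $\pi_c=\PP(c)$ and $\lambda^{(c)}=\EE[x\,|\,c]$. Eqn.~\ref{EqnIG} holds with the pseudo entropy $\sum_i\lambda_i(1-\log\lambda_i)$ of \citet[Sec.~4.2]{W}. For this model, Eqn.~\ref{EqnFloor} is optimal up to an additive constant.

\begin{proposition}[Poisson mixtures]
For $D=C\ge2$, some data set has a trapping maximum with $\Delta>\log C-2$.
\end{proposition}
\begin{proof}
Let $a_c=2(\one-e_c)$. Cluster $c$ consists of $M-1$ copies of $a_c$ and one copy of $a_c+\one$. Its mean is $a_c+\varepsilon\one$ with $\varepsilon=1/M$. Let $K$ be the set where each $\pi_c$ is within a factor $2$ of $1/C$, and each entry of $\lambda^{(c)}$ is within a factor $2$ of the corresponding entry of this mean.

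Let $x=a_c+j\one$ with $j\in\{0,1\}$, and let $d\ne c$. Up to factors depending only on $C$, we have $p_c(x)\asymp\varepsilon^j$ and $p_d(x)\asymp\varepsilon^{j+2}$ on $K$. So $p_\Theta(d\,|\,x)=O(\varepsilon^2)$, and an EM step returns $\pi_c=1/C+O(\varepsilon^2)$ and $\lambda^{(c)}=a_c+\varepsilon\one+O(\varepsilon^2)$. Hence $K$ is a trap for large $M$. At its maximum, as $M\to\infty$,
\[
I\to\log C,\qquad G\to2(C-1)\log\frac{C}{C-1}<2 .\qedhere
\]
\end{proof}

\section{Discussion}
The entropy sum limits the deficit of a stationary point to $\log C$, and we have determined how much of this range is used. Poisson mixtures can use all but two nats. Gaussian mixtures with a shared covariance use at most half, and never more than half a nat per dimension. With individual covariances the fraction is asymptotically $\frac13$ in the plane and $\frac12$ in three dimensions, and it tends to one as $D$ grows.

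This matters when entropy sums are used for model selection, as proposed by \citet{Damm}. A global maximum never has a positive deficit. A converged run of EM can have one, and our bounds give the largest margin by which it can lose to a single component.

The results have three limitations. First, they concern the worst case: the Gaussian examples need large $N$ and a few distant points, and we do not claim that such maxima are typical. Second, the improved bounds apply to the ELBO only when it is tight. If the data consist of $C$ copies of one data set and the $q^{(n)}$ are point masses that assign each copy to its own component, then the M-step gives $\FF=\LL_0-\log C$. Third, our proof of Lemma~\ref{LemFlags}(b) uses compactness, so it gives no rate for the $o(1)$ in Prop.~\ref{PropIndivUp}. Finding that rate remains open, as does the largest deficit of gamma mixtures.

\appendix
\section{Proof of Lemma~\ref{LemFlags}}

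\subsection{Part (a)}
We use the trace-zero construction of \citet{Po}, with a sum of squares in place of one square. Let $\mathcal O\subset\RR$ be the ring of integers of a totally real number field of degree $k$. Fix integer bases of $\mathcal O$ and of its subgroup of trace zero, which has rank $k-1$. Let $z_1,\dots,z_{D-1}\in\mathcal O$ have coefficients in $\{1,\dots,n\}$, and let $a$ have trace zero and coefficients in $\{1,\dots,n^2\}$. This gives $n^{k(D+1)-2}$ flags $(z,\sum_iz_i^2+a,2z)$, for which
\[
V(\omega,\omega')=\sum_i(z_i'-z_i)^2+a'-a .
\]
If $z\ne z'$, this number has positive trace. If $z=z'$ and $a\ne a'$, it is again non-zero. Its conjugates are $O(n^2)$ and their product is a non-zero integer, so $|V|\gtrsim n^{-2(k-1)}$. Divide $z$ and $\xi$ by $Kn$, and $y$ by $(Kn)^2$, for a large constant $K$. The flags become $\delta$-separated with $\delta\asymp n^{-2k}$, and there are $\asymp\delta^{-(D+1)/2+1/k}$ of them. The fields $\mathbb Q(\cos\frac{2\pi}{p})$ provide arbitrarily large $k$.\qed

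\subsection{Part (b)}
We follow the strategy of \citet{CPZ}. One describes a set of flags by a Lipschitz function of two scales, rescales a suitable box, counts incidences at a coarse scale, and passes to fine scales by Fourier analysis. The box is selected by the next lemma, whose proof uses the idea of a nearly maximal slope \citep[cf.][]{Preiss}. Let $T=\{p\in[0,\infty)^2:p_1+p_2\le1\}$.

\begin{lemma}\label{LemLip}
Let $h$ be $L$-Lipschitz on $T$, with $h(0)<h(p)$ whenever $p_1+p_2=1$. For $0\le s\le1-p_1-p_2$, put $S(p,s)=h(p+se_1)+h(p+se_2)-2h(p)$. Given $\varepsilon,\eta>0$, there are rational $p\in T$ and $t>0$ with $p+t\one\in T$ such that
\begin{gather}
S(p,s)\ge-4\varepsilon s-\eta t\quad\text{for all }s,\label{EqnLipA}\\
h(p+te_1)+h(p+te_2)-h(p)-h(p+t\one)\le\eta t.\label{EqnLipB}
\end{gather}
\end{lemma}
\begin{proof}
Call $(p,l)\in\operatorname{int}T\times\RR^2$ \emph{admissible} if $h(p+y)\ge h(p)+l\cdot y-o(|y|)$ as $y\to0$, and $\inf_{s>0}S(p,s)/s>-4\varepsilon$. Then $|l|\le L$. For small $\kappa>0$, the function $h(p)+\kappa(1/p_1+1/p_2)$ attains its minimum at an interior point. There $S\ge0$, and we obtain an admissible pair with $l_1,l_2>0$.

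Put $K=L^2/\varepsilon$, and let $\Lambda>\sqrt2K$ be the supremum of $|l+K\one|$ over admissible pairs. For small $\theta>0$, choose an admissible $(p_0,l)$ such that $v=l+K\one$ has $|v|\ge\Lambda-\theta^2\ge\sqrt2K$. Squaring shows that $l\cdot\one\ge-\varepsilon$. Let $f(z)=h(p_0+z)-h(p_0)-l\cdot z$. Choose $r>0$ so that $f$ is defined and satisfies $f(z)\ge-\theta^2|z|$ for $|z|\le r$. By uniform continuity,
\begin{equation}\label{EqnFar}
\inf_{s\ge r/2}S(p,s)/s>-4\varepsilon\quad\text{for all $p$ near $p_0$}.
\end{equation}

Define $u(z)=\min_{|z'|\le r}\{f(z')+\varepsilon|z-z'|\}$, and let $z'$ denote a minimizer. We may assume $\theta^2\le\varepsilon/2$. Then $u$ is $\varepsilon$-Lipschitz, $u(0)=0$, and $u(z)\le\varepsilon|z|$ forces $|z'|\le4|z|$. Whenever $|z'+y|\le r$,
\[
f(z'+y)-f(z')\ \ge\ u(z+y)-u(z)\ \ge\ -\varepsilon|y| .
\]
For small $z$, this gives $S(p_0+z',s)\ge-3\varepsilon s$ for $s\le r/2$. If $u$ is differentiable at $z$, the same display and Eqn.~\ref{EqnFar} show that $(p_0+z',l+\nabla u(z))$ is admissible. Hence $|v+\nabla u|\le\Lambda$ almost everywhere near $0$, and so $u(z)\le\Lambda|z|-v\cdot z$ there.

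Let $\tau>0$ be small, $z_0=\tau v/|v|$ and $t=\theta\tau$. For $|z-z_0|\le2t$, the last bound gives $u(z)\le O(\theta^2\tau)$, with constants depending only on $L$ and $\varepsilon$. Then $\varepsilon|z-z'|=u(z)-f(z')\le O(\theta^2\tau)$, and so
\[
-\theta^2|z|\le f(z)\le u(z)+2L|z-z'|\le O(\theta^2\tau).
\]
Thus $|f|=O(\theta t)$ on this disc. For $p=p_0+z_0$, the left-hand side of Eqn.~\ref{EqnLipB} is therefore $O(\theta t)$. For $s\le r/2$,
\[
S(p,s)\ge-\varepsilon s-2\theta^2(\tau+s)-O(\theta t)\ge-2\varepsilon s-O(\theta t),
\]
and Eqn.~\ref{EqnFar} covers larger $s$. For small $\theta$, both claims hold with $\eta/2$ in place of $\eta$. A small perturbation then makes $p$ and $t$ rational.
\end{proof}

\noindent The second lemma is a form of the high-low inequality of \citet{Roth} and \citet{GSW}. Write $b=y-\xi\cdot z$ for the intercept of a flag.

\begin{lemma}\label{LemHL}
Let $\omega,\omega'$ be independent and uniform on a finite set of flags with coordinates $O(1)$, and put $\varphi(\lambda)=\EE e^{i\lambda V(\omega,\omega')}$. For $R\ge1$, let $\alpha_R$ and $\beta_R$ be the largest probabilities that $(z,y)$ and $(\xi,b)$, respectively, fall in a cube of side $1/R$. Then
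\[
\int_{R\le|\lambda|\le2R}|\varphi(\lambda)|\,d\lambda\ \lesssim\ E_R:=R^{(D+1)/2}\sqrt{\alpha_R\beta_R}.
\]
\end{lemma}
\begin{proof}
Choose $a$, supported on the range of integration, with $|a|\le1$ and $a\varphi=|\varphi|$ there. The integral equals $\EE\,U(\xi,b)$, where $U(\xi,b)=\int a(\lambda)\,\EE_{\omega'}e^{i\lambda(y'-\xi\cdot z'-b)}d\lambda$. For a multi-index $j$ with $|j|\le D$,
\[
R^{-|j|}\partial^jU(\xi,b)=\int a_j(\lambda)e^{-i\lambda b}A_j(-\lambda\xi,\lambda)\,d\lambda,\qquad A_j(\zeta)=\EE\big[w_j(z')e^{i\zeta\cdot(z',y')}\big],
\]
where $a_j$ and $w_j$ are bounded and $a_j$ is supported on the same range. Apply Plancherel's theorem in $b$, and substitute $\zeta=(-\lambda\xi,\lambda)$. Over a bounded range of $\xi$ this gives
\[
\iint|R^{-|j|}\partial^jU|^2\,db\,d\xi\lesssim R^{1-D}\!\int|A_j(\zeta)|^2e^{-|\zeta|^2/R^2}d\zeta\lesssim R\,\EE\,e^{-R^2|(z,y)-(z',y')|^2/4}\lesssim R\alpha_R .
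\]
On a cube $Q$ of side $1/R$, Sobolev's inequality gives $\sup_Q|U|^2\lesssim R^D\sum_{|j|\le D}\int_Q|R^{-|j|}\partial^jU|^2$. Summing over a grid of such cubes yields $\EE|U|^2\lesssim R^{D+1}\alpha_R\beta_R$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{LemFlags}(b)]
\emph{Cells.} We repeatedly use the identity
\begin{equation}\label{EqnCocycle}
V(\omega,\omega'')=V(\omega,\omega')+V(\omega',\omega'')+(\xi'-\xi)\cdot(z''-z').
\end{equation}
Partition a $\delta$-separated set $X$ into \emph{$(u,v)$-cells}. A cell fixes the grid cube of side $u$ containing $z$, the grid cube of side $v$ containing $\xi$, and the grid interval of length $uv$ containing $y-\bar\xi\cdot z$, where $\bar\xi$ is the center of the second cube. Two flags in one cell satisfy $|z-z'|\lesssim u$, $|\xi-\xi'|\lesssim v$ and $|V|\lesssim uv$. Conversely, for a fixed $\omega$ and $K,K'\ge1$,
\begin{equation}\label{EqnCover}
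\{\omega':|z'-z|\le Ku,\ |\xi'-\xi|\le Kv,\ |V(\omega,\omega')|\le K'uv\}
\end{equation}
meets $O(K^{2D-2}(K+K'))$ cells. Indeed, once both cubes are fixed, $y'-\bar\xi\cdot z'$ varies by $O((K+K')uv)$.

Let $m(u,v)$ be the size of the largest cell. By (\ref{EqnCover}), changing $u$ and $v$ by factors of at most $K$ changes $m$ by a factor $O(K^{2D})$. If $uv$ is a small multiple of $\delta$, each cell has at most one member. Hence $m(u,v)=O(1)$ for $uv=\delta$, and $|X|\lesssim\delta^{-O(1)}$. If the claim fails, there is therefore a sequence $\delta\to0$ with $|X|\ge\delta^{-\gamma}$. Terms $o(1)$ refer to this sequence.

\emph{Uniformity.} Consider $k$ partitions of $X$, and put $J=(1+\log_2|X|)^k$. There is a subset of at least $|X|/J$ flags whose cells in the $j$-th partition all have sizes in one range $[n_j,2n_j)$, for each $j$. From this subset, repeatedly delete any cell of a partition $j$ that has fewer than $n_j/(2kJ)$ remaining members. At most $|X|/n_j$ cells of partition $j$ are involved, so at most $|X|/(2J)$ flags are deleted in total. In each partition, the surviving cells have equal sizes up to a factor $4kJ$.

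Apply this to the $(\delta^{p_1},\delta^{p_2})$-cells for the first $k$ rational points $p\in T$, where $k\to\infty$ slowly. Replace $X$ by the resulting subset. Then $|X|\ge\delta^{-\gamma+o(1)}$, and for each fixed rational $p$ all non-empty cells have size $\delta^{o(1)}m(\delta^{p_1},\delta^{p_2})$. By the Arzel\`a--Ascoli argument, along a subsequence
\[
m(\delta^{p_1},\delta^{p_2})=\delta^{F(p)+o(1)}\quad\text{uniformly on }T,
\]
where $F$ is Lipschitz, $F(0)\le-\gamma$, and $F=0$ on $p_1+p_2=1$.

\emph{Rescaling.} Choose $\varepsilon\in(0,1)$ with $\gamma_0=\frac{D+1}2+3\varepsilon<\gamma$. Apply Lemma~\ref{LemLip} to $h(p)=F(p)-\gamma_0(p_1+p_2)$ with $\eta=\varepsilon/4$. Put $u=\delta^{p_1}$, $v=\delta^{p_2}$, $w=\delta^t$ and $\delta'=\delta/(uv)\le w$.

Let $Q$ be a largest $(u,v)$-cell, and fix $\omega_0\in Q$. Let $Y$ be the union of all $(uw,v)$-cells and $(u,vw)$-cells that meet $Q$. By Eqn.~\ref{EqnCocycle}, the map
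\[
\omega\mapsto\Big(\frac{z-z_0}{u},\ \frac{V(\omega_0,\omega)}{uv},\ \frac{\xi-\xi_0}{v}\Big)
\]
sends $Y$ to flags with coordinates $O(1)$, and it turns $V$ into $\tilde V=V/(uv)$. So $|Y|\asymp m(u,v)$ by (\ref{EqnCover}). We apply Lemma~\ref{LemHL} to the image of $Y$.

If the rescaled points of two flags lie in one cube of side $1/R$, then $|\tilde V|\lesssim1/R$. The same holds for their rescaled pairs $(\xi,b)$, because $V(\omega,\omega')=b'-b+(\xi'-\xi)\cdot z'$. By (\ref{EqnCover}), $\alpha_R\lesssim m(u/R,v)/|Y|$ and $\beta_R\lesssim m(u,v/R)/|Y|$. Eqn.~\ref{EqnLipA} with $R=\delta^{-s}$ now gives
\begin{equation}\label{EqnER}
E_R\lesssim w^{-\eta}R^{-\varepsilon}\qquad(1\le R\le1/\delta').
\end{equation}
For larger $R$ we have $E_R\le(R\delta')^{(D+1)/2}E_{1/\delta'}$.

\emph{The coarse scale.} Suppose a $(uw,v)$-cell $A$ and a $(u,vw)$-cell $B$ share a flag of $Q$. Eqn.~\ref{EqnCocycle}, with the shared flag in the middle, gives $|\tilde V(\omega,\omega')|\le K_1w$ on $B\times A$ for a constant $K_1\ge1$. By (\ref{EqnCover}) with $K'\asymp1/w$, we have $|A\cap B|\lesssim m(uw,vw)/w$. So there are $\gtrsim w\,m(u,v)/m(uw,vw)$ such pairs of cells. The products $B\times A$ are disjoint. Uniformity and Eqn.~\ref{EqnLipB} yield
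\begin{equation}\label{EqnCoarse}
\PP(|\tilde V|\le K_1w)\ \ge\ \delta^{o(1)}\,w\,\frac{m(uw,v)\,m(u,vw)}{m(u,v)\,m(uw,vw)}\ \ge\ w^{1+\eta+o(1)}.
\end{equation}

\emph{The fine scale.} Let $\chi$ be a smooth even probability density supported in $[-1,1]$ and positive on $[-\frac12,\frac12]$. Put
\[
Z(r)=\frac1r\,\EE\,\chi(\tilde V/r)=\frac1{2\pi}\int\hat\chi(r\lambda)\varphi(\lambda)\,d\lambda .
\]
Eqn.~\ref{EqnCoarse} gives $Z(2K_1w)\ge w^{\eta+o(1)}$. By separation, only the pairs $\omega=\omega'$ contribute to $Z(\delta')$. Since $\alpha_R,\beta_R\ge1/|Y|$, we get $Z(\delta')\lesssim1/(\delta'|Y|)\le E_{1/\delta'}\lesssim w^{\varepsilon-\eta}$. Finally,
\[
|\hat\chi(2K_1w\lambda)-\hat\chi(\delta'\lambda)|\lesssim\min\{w|\lambda|,\,1,\,(\delta'|\lambda|)^{-D}\}.
\]
Lemma~\ref{LemHL} and Eqn.~\ref{EqnER} therefore give
\[
|Z(2K_1w)-Z(\delta')|\lesssim w+\sum_{R=1,2,4,\dots}\min\{wR,1,(\delta'R)^{-D}\}\,E_R\lesssim w^{\varepsilon-\eta}.
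\]
Thus $w^{\eta+o(1)}\lesssim w^{\varepsilon-\eta}=w^{3\eta}$, which is impossible as $w\to0$.
\end{proof}

\begin{thebibliography}{14}
\small

\bibitem[Am\'endola et~al.(2015)]{Am}
C.~Am\'endola, M.~Drton, and B.~Sturmfels.
Maximum likelihood estimates for Gaussian mixtures are transcendental.
arXiv:1508.06958, 2015.

\bibitem[Chen et~al.(2020)]{Chen}
Y.~Chen, D.~Song, X.~Xi, and Y.~Zhang.
Local minima structures in Gaussian mixture models.
arXiv:2009.13040, 2020.

\bibitem[Cohen et~al.(2025)]{CPZ}
A.~Cohen, C.~Pohoata, and D.~Zakharov.
Lower bounds for incidences.
\emph{Inventiones Mathematicae}, 2025. arXiv:2409.07658.

\bibitem[Damm et~al.(2023)]{Damm}
S.~Damm, D.~Forster, D.~Velychko, Z.~Dai, A.~Fischer, and J.~L\"ucke.
The ELBO of variational autoencoders converges to a sum of entropies.
In \emph{AISTATS}, 2023.

\bibitem[Dempster et~al.(1977)]{DLR}
A.~P. Dempster, N.~M. Laird, and D.~B. Rubin.
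Maximum likelihood from incomplete data via the EM algorithm.
\emph{Journal of the Royal Statistical Society B}, 39:1--38, 1977.

\bibitem[Feydy et~al.(2019)]{Feydy}
J.~Feydy, T.~S\'ejourn\'e, F.-X. Vialard, S.~Amari, A.~Trouv\'e, and G.~Peyr\'e.
Interpolating between optimal transport and MMD using Sinkhorn divergences.
In \emph{AISTATS}, 2019.

\bibitem[Guth et~al.(2019)]{GSW}
L.~Guth, N.~Solomon, and H.~Wang.
Incidence estimates for well spaced tubes.
\emph{Geometric and Functional Analysis}, 29:1844--1863, 2019.

\bibitem[Jin et~al.(2016)]{Jin}
C.~Jin, Y.~Zhang, S.~Balakrishnan, M.~J. Wainwright, and M.~I. Jordan.
Local maxima in the likelihood of Gaussian mixture models: Structural results and algorithmic consequences.
In \emph{Advances in Neural Information Processing Systems}, 2016.

\bibitem[Kolchinsky and Tracey(2017)]{KT}
A.~Kolchinsky and B.~D. Tracey.
Estimating mixture entropy with pairwise distances.
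\emph{Entropy}, 19:361, 2017.

\bibitem[L\"ucke and Warnken(2024)]{LW}
J.~L\"ucke and J.~Warnken.
On the convergence of the ELBO to entropy sums.
arXiv:2209.03077, version of 2024.

\bibitem[Pohoata(2026)]{Po}
C.~Pohoata.
The sharp exponent for the minimal distance problem.
arXiv:2607.20422, 2026.

\bibitem[Preiss(1990)]{Preiss}
D.~Preiss.
Differentiability of Lipschitz functions on Banach spaces.
\emph{Journal of Functional Analysis}, 91:312--345, 1990.

\bibitem[Roth(1972)]{Roth}
K.~F. Roth.
On a problem of Heilbronn, II.
\emph{Proceedings of the London Mathematical Society}, 25:193--212, 1972.

\bibitem[Warnken et~al.(2025)]{W}
J.~Warnken, D.~Velychko, S.~Damm, A.~Fischer, and J.~L\"ucke.
Generative models with ELBOs converging to entropy sums.
arXiv:2501.09022, 2025.

\end{thebibliography}
\end{document}
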